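# Resets and Resonances of Projected Gradient Learning in Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how the projection step of the *stochastic projected gradient* (SPG) algorithm shapes its invariant measure. We consider strongly monotone quadratic games on polytopes, with an interior equilibrium, finitely many gradient samples and a small constant step-size γ. Play then lies on the boundary for at most a fraction $e^{-c/\gamma}$ of the time, yet these visits decide the nature of the invariant measure. We show that the occupation measure converges strongly if and only if some finite sequence of samples *resets* the algorithm, that is, sends all initial states to one point. The invariant measure is then purely atomic, and otherwise it has no atoms. For almost every game on a box and all but countably many step-sizes, a reset exists exactly when some sampled game has its equilibrium at a vertex. The exceptional step-sizes can be dense. In an open class of two-player games, the invariant measure is purely atomic for a countable dense set of step-sizes, and atomless of dimension zero for a residual set. Under additive noise, its dimension is nevertheless close to one for most step-sizes in the Lebesgue sense.

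## I. Introduction

Players who follow noisy payoff gradients with a fixed step-size keep fluctuating, so their long-run behavior is described by a distribution. With constrained actions, the basic model is

$$X_n=\Pi\big(X_{n-1}+\gamma V(X_{n-1},\omega_n)\big), \tag{SPG}$$

where $V$ is a stochastic gradient oracle and $\Pi$ is the Euclidean projection.

Lotidis, Mertikopoulos, Bambos and Blanchet [1] proved that, in strongly monotone games, (SPG) has a unique invariant measure $\mu$ and approaches it geometrically in Wasserstein distance. They assume no density for the noise, so their results cover sampling from a finite dataset. They also show that the mean occupation measure satisfies $\mu_n(x,E)\to\mu(E)$ for each Borel set $E$ and $\mu$-almost every initial state $x$ [1, Theorem 3].

The exceptional set in this last statement depends on $E$, so it does not provide a state from which convergence holds for *all* $E$. With finite data, play from a given state stays in a countable set. Such a state can therefore exist only if $\mu$ is purely atomic. Small gradient steps are injective, and the only operation that can merge trajectories is the projection. We are led to ask:

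*When does the projection erase the players' initial state exactly, and what trace does it leave on the invariant measure?*

***Contributions and related work:*** We treat quadratic games with an interior equilibrium, finite data and a small step-size.

1. Atoms, strong convergence from one state, and uniform geometric convergence in total variation are each equivalent to the existence of a reset (Theorem 1).
2. The dimension of $\mu$ is bounded above and below in terms of the rate at which trajectories synchronize. It vanishes exactly when this rate is infinite (Theorem 2).
3. For generic games on boxes, the existence of resets can be read off the equilibria of the sampled games, apart from countably many step-sizes (Theorem 3).
4. When two players' dynamics rotate, the exceptional step-sizes can be dense, and the nature of $\mu$ depends on the arithmetic of $\gamma$ (Theorem 4). In the min-max game simulated in [1], with sign noise of intermediate strength, strong convergence holds if and only if $\arctan\frac{\gamma}{1-2\gamma}\in\pi\mathbb Q$ (Corollary 1).

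Total variation ergodicity of constant step-size methods was obtained in [2]–[4] under density assumptions on the noise. Without them, convergence is known in Wasserstein distance [1], [5] and, for separable objectives, in Kolmogorov-type metrics [6]. Upper bounds on dimension of the form "entropy over contraction rate" appear in [7] and, for SGD, in [8]. The upper bounds in Theorem 2 are of this standard kind, and the lower bound is the new part.

That a reset yields uniform ergodicity is the classical coalescence argument [9], [10]. Our contribution is the converse. Known proofs that stationary measures are atomless use injectivity [11], and non-invertible systems can have atomic ones [12].

The closest precedent for Theorem 4 is an example of Duarte and Freijo [13, Section 3]. They show that i.i.d. products of a rotation and a rank-one projection vanish for a dense set of angles, but have a finite Lyapunov exponent for almost every angle. Our resonances have the same algebraic source. Bárány and Körtvélyesi [14] find dimension drops for self-affine sets with non-invertible maps, under a separation condition. In both works the singular maps are affine and can be applied at any time. In (SPG), the state decides when a projection occurs, the maps can fold the state space, and their images overlap heavily. To our knowledge, Theorem 1 is the first necessary and sufficient condition for strong convergence of (SPG) with finite data.

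***Paper outline:*** Section II fixes terminology and Section III describes the dynamics. Section IV contains the main results and their proofs. Section V works out the min-max example.

## II. Preliminaries

***Quadratic games:*** Each player $i=1,\dots,N$ chooses an action in a polytope $\mathcal X_i$. The product $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^d$ has nonempty interior and diameter $D$. Payoffs are quadratic, so the profile $v(x)$ of individual payoff gradients is affine. In a strongly monotone game, the Nash equilibrium is the unique point $x^*$ at which $v(x^*)$ lies in the normal cone $\mathrm{NC}(x^*)$ of $\mathcal X$.

***Projections:*** We count $\mathcal X$ among its own faces. For a face $\Phi$, let $\Pi_\Phi$ be the orthogonal projection onto its affine hull, and let $Q_\Phi$ be the linear part of $\Pi_\Phi$. The set of $y$ for which $\Pi(y)$ lies in the relative interior of $\Phi$ is defined by finitely many strict or weak affine inequalities. On this set, $\Pi=\Pi_\Phi$.

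***Convergence and dimension:*** Let $P_x^{(n)}$ be the law of $X_n$ given $X_0=x$, and let $\mu_n(x,\cdot)=\frac1n\sum_{k<n}P_x^{(k)}$. We say that (SPG) *converges strongly from* $x$ if $\mu_n(x,E)\to\mu(E)$ for every Borel set $E$. We write

$$\dim\mu=\inf\{\dim_H E:\mu(E)=1\},$$

where $\dim_H$ is Hausdorff dimension. We use the *mass distribution principle*: a finite measure that gives mass $O(r^s)$ to balls of radius $r$, uniformly in their centers, vanishes on sets of dimension less than $s$.

## III. Learning Dynamics

The samples $\omega_n$ are i.i.d. in a finite set $\Omega$, each element of which has positive probability. The oracle is

$$V(x,\omega)=\xi_\omega-A_\omega x,\qquad v(x)=\mathbb E\,V(x,\omega).$$

We call the game with gradient field $V(\cdot,\omega)$ the *sampled game* $\omega$. The noise is *additive* if $A_\omega$ does not depend on $\omega$. The following assumptions hold throughout.

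***Assumption 1:*** There is $\lambda>0$ with $\langle A_\omega x,x\rangle\ge\lambda\|x\|^2$ for all $x$ and $\omega$, and $x^*$ is interior. We translate so that $x^*=0$. Thus $\mathbb E\xi_\omega=0$ and $v(x)=-Ax$, where $A=\mathbb EA_\omega$.

***Assumption 2:*** The vectors $\xi_\omega$ span $\mathbb R^d$.

Constants $c,C>0$ depend only on $\mathcal X$ and the oracle, and may change from line to line. "Small $\gamma$" means $\gamma\in(0,\gamma_0)$, where $\gamma_0$ depends on the same data. We fix a closed ball $B$ of radius $\delta$ about $0$, so small that $3B\subset\operatorname{int}\mathcal X$ and the vectors $V(x,\omega)$, $\omega\in\Omega$, affinely span $\mathbb R^d$ for each $x\in B$.

***Words and resets:*** Put

$$M_\omega=I-\gamma A_\omega,\qquad M=I-\gamma A,\qquad F_\omega(x)=\Pi(M_\omega x+\gamma\xi_\omega).$$

For small $\gamma$, the singular values of $M_\omega$ and $M$ lie in $[1-C\gamma,\rho]$, where $\rho=\sqrt{1-\gamma\lambda}$. For a word $w=w_1\cdots w_n$ over $\Omega$, write $F_w=F_{w_n}\circ\cdots\circ F_{w_1}$ and $M_w=M_{w_n}\cdots M_{w_1}$.

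A word $w$ is a *reset* if $F_w$ is constant on $\mathcal X$. Let $\mathcal R$ be the set of small step-sizes for which a reset exists.

***Stationary play:*** Extend the samples to all $n\in\mathbb Z$. The backward limits $Y_t=\lim_nF_{\omega_{t-n}\cdots\omega_t}(0)$ form a stationary trajectory whose marginal is the unique invariant measure $\mu$ [1], [10]. Let $\Lambda_n$ be the Lipschitz constant of $F_{\omega_{1-n}\cdots\omega_0}$ on $\mathcal X$. By Kingman's subadditive ergodic theorem, the *synchronization rate*

$$\chi=-\lim_{n\to\infty}\tfrac1n\log\Lambda_n\in(0,\infty]$$

exists almost surely and is deterministic.

***Itineraries:*** The *itinerary* of a trajectory $x_0,\dots,x_n$ driven by $w$ is the sequence of faces $\Phi_1,\dots,\Phi_n$ whose relative interiors contain $x_1,\dots,x_n$. The initial states with a given itinerary form a *cell*. A cell is defined by finitely many affine inequalities, and $F_w$ is affine on it, with linear part

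$$J=Q_{\Phi_n}M_{w_n}\cdots Q_{\Phi_1}M_{w_1}. \tag{1}$$

The closures of the cells with nonempty interior cover $\mathcal X$. Cutting segments along them gives

$$\operatorname{Lip}(F_w)=\max\{\|J\|:\ J\text{ belongs to a cell with nonempty interior}\}. \tag{2}$$

We also need an exponential form of the concentration bound of [1].

**Lemma 1.** *There is $c_0>0$ such that, for small $\gamma$,*

$$\int\|x\|\,d\mu\le C\sqrt\gamma\qquad\text{and}\qquad\mu(\mathcal X\setminus B)<\varepsilon:=e^{-c_0/\gamma}.$$

*Proof.* Since $\Pi$ is non-expansive and $\mathcal X$ is bounded,

$$\|F_\omega(x)\|^2\le\|M_\omega x+\gamma\xi_\omega\|^2\le\rho^2\|x\|^2+2\gamma\langle x,\xi_\omega\rangle+C\gamma^2. \tag{3}$$

Let $a=\lambda/(4\max_\omega\|\xi_\omega\|^2)$ and $W(x)=\exp(a\|x\|^2/\gamma)$. Hoeffding's lemma gives $\mathbb E\,W(F_\omega(x))\le e^{C\gamma}W(x)^{1-\gamma\lambda/2}$. By invariance and Jensen's inequality,

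$$\int W\,d\mu\le e^{C\gamma}\Big(\int W\,d\mu\Big)^{1-\gamma\lambda/2}.$$

Hence $\int W\,d\mu\le C$, which implies both claims. ∎

## IV. Analysis and Main Results

### A. Atoms and strong convergence

**Theorem 1.** *For small $\gamma$, the following dichotomy holds.*

*(i) If $\gamma\in\mathcal R$, then $\mu$ is purely atomic and $\sup_x\|P_x^{(n)}-\mu\|_{\rm TV}$ decays geometrically. In particular, (SPG) converges strongly from every state.*

*(ii) If $\gamma\notin\mathcal R$, then $\mu$ has no atoms and $\|P_x^{(n)}-\mu\|_{\rm TV}=1$ for all $x$ and $n$. Moreover, (SPG) converges strongly from no state.*

The difficulty in (ii) is that the itinerary depends on the noise, and many trajectories may merge even when no reset exists. We prove an anti-concentration bound for each *fixed* itinerary and then sum over itineraries. Boundary visits are so rare that this sum costs little.

Set $\eta=\gamma^{1/3}$. Let $\ell$ be the least integer such that $\|M_w\|\le\eta$ for all words of length $\ell$. For small $\gamma$,

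$$1/\gamma\le\ell\le C\gamma^{-1}\log(1/\gamma).$$

**Lemma 2.** *Let $Z_0=0$ and $Z_t=M_{\omega_t}Z_{t-1}+\gamma\xi_{\omega_t}$. For every unit vector $\zeta$, every $\kappa\ge1$ and every interval $\mathcal I$ of length $4\kappa\eta\sqrt\gamma$,*

$$\mathbb P(\langle\zeta,Z_\ell\rangle\in\mathcal I)\le C\kappa\eta.$$

*Proof.* We have $\|Z_t\|\le C\gamma/(1-\rho)\le C$, so the second inequality in (3) gives $\mathbb E\|Z_t\|^2\le C\gamma$. Define $Z'_0=0$ and $Z'_t=MZ'_{t-1}+\gamma\xi_{\omega_t}$. Then

$$Z_\ell-Z'_\ell=\gamma\sum_{t=1}^{\ell}M^{\ell-t}(A-A_{\omega_t})Z_{t-1}.$$

The summands are martingale differences, so $\mathbb E\|Z_\ell-Z'_\ell\|^2\le C\gamma^2$. Therefore

$$\mathbb P(\|Z_\ell-Z'_\ell\|>\eta\sqrt\gamma)\le C\gamma/\eta^2=C\eta.$$

The variable $\langle\zeta,Z'_\ell\rangle$ is a sum of independent centered terms bounded by $C\gamma$. By Assumption 2, its variance is at least $c\gamma^2\sum_{s<\ell}(1-C\gamma)^{2s}\ge c\gamma$. By the Berry–Esseen theorem, it falls in any interval of length $(4\kappa+2)\eta\sqrt\gamma$ with probability at most $C\kappa\eta+C\sqrt\gamma$. Adding the two bounds proves the lemma. ∎

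For $m\ge1$ and $n=m\ell$, let $G_m$ be the event that *every* trajectory $x_0,\dots,x_n$ driven by $\omega_{1-n}\cdots\omega_0$ satisfies

$$\#\{1\le t\le n:x_t\in\partial\mathcal X\}\le\varepsilon n,\qquad\sum_{j=0}^{m-1}\|x_{j\ell}\|\le C_0m\sqrt\gamma. \tag{4}$$

Every such trajectory obeys $\|x_t-Y_{t-n}\|\le D\rho^t$. Apply Lemma 1 and Birkhoff's theorem, for the backward shift and for its $\ell$-th power. For a suitable constant $C_0$, it follows that almost surely $G_m$ holds for all large $m$.

**Proposition 1.** *There is a constant $C_1$ with the following property. For small $\gamma$, put $h=\ell^{-1}\log\frac1{C_1\eta}$, so that $h\ge c\gamma$. Then there is $K_\gamma<\infty$ such that, for all $z\in\mathbb R^d$ and $n=m\ell$,*

$$\mathbb P\big(G_m,\ \Lambda_n>0,\ \|Y_0-z\|\le\Lambda_n\big)\le K_\gamma e^{-hn}. \tag{5}$$

*Proof.* Denote the random word $\omega_{1-n}\cdots\omega_0$ by $w_1\cdots w_n$.

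*Step 1: Labels.* Label a trajectory by its itinerary and by the integers $\kappa_j=1+\lfloor\|x_{j\ell}\|/\sqrt\gamma\rfloor$, $0\le j<m$.

Under (4), $\sum_j\kappa_j\le(C_0+1)m$. So there are at most $C^m$ choices of $(\kappa_j)$, and $\prod_j\kappa_j\le C^m$ by the AM–GM inequality. If $\mathcal X$ has $f$ faces, the number of itineraries allowed by (4) is at most $(ef/\varepsilon)^{\varepsilon\ell m}$, which is at most $2^m$ for small $\gamma$. Thus (4) allows at most $C^m$ labels.

*Step 2: Freezing the itinerary.* Fix one of these labels. For $0\le s\le n$, let $T_s$ be the composition of the affine maps

$$x\mapsto\Pi_{\Phi_t}(M_{w_t}x+\gamma\xi_{w_t}),\qquad t=s+1,\dots,n,$$

and let $J_s$ be its linear part. These objects are defined whether or not the itinerary is realized, and they depend only on the letters after time $s$. Also, $\|J_0\|\le\rho^s\|J_s\|$. Define

$$E_j=\big\{J_{j\ell}\ne0,\ \ \|T_{j\ell}(0)-z\|\le2\kappa_j\sqrt\gamma\,\|J_{j\ell}\|\big\},$$

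and choose $j_0=j_0(\gamma)$ with $(D+1)\rho^{j_0\ell}\le\sqrt\gamma$.

Suppose the event in (5) occurs. By (2), some trajectory has $\|J_0\|=\Lambda_n>0$, and its endpoint is within $D\Lambda_n$ of $Y_0$. For its label and for $j_0\le j<m$,

$$\|x_n-z\|\le(D+1)\|J_0\|\le\sqrt\gamma\,\|J_{j\ell}\|.$$

Since $x_n=T_{j\ell}(0)+J_{j\ell}x_{j\ell}$, the event $E_j$ occurs. It therefore suffices to bound $\mathbb P(\bigcap_{j\ge j_0}E_j)$ for each fixed label.

*Step 3: Conditioning on later letters.* Call $j$ *free* if $\Phi_t=\mathcal X$ for all $j\ell<t\le(j+1)\ell$. Let $j$ be free, and condition on the letters after $(j+1)\ell$. This fixes $T=T_{(j+1)\ell}$ and its linear part $J$. We have

$$T_{j\ell}(0)=T(0)+JZ,\qquad\|J_{j\ell}\|\le\eta\|J\|,$$

where $Z$ has the law of $Z_\ell$.

If $J=0$, then $E_j$ fails. Otherwise, $E_j$ confines $JZ$ to a fixed ball of radius $2\kappa_j\eta\sqrt\gamma\|J\|$. For a top right singular vector $\zeta$ of $J$, this confines $\langle\zeta,Z\rangle$ to an interval of length $4\kappa_j\eta\sqrt\gamma$. By Lemma 2, the conditional probability of $E_j$ is at most $C\kappa_j\eta$.

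The events $E_{j'}$ with $j'>j$ are determined by the conditioning, so these bounds multiply. At least $m-\varepsilon\ell m-j_0$ indices $j\ge j_0$ are free, and $\eta^{-\varepsilon\ell}\le2$ for small $\gamma$. Hence

$$\mathbb P\Big(\bigcap_{j\ge j_0}E_j\Big)\le\eta^{-j_0}(C\eta)^m.$$

Summing over the labels proves (5). ∎

*Proof of Theorem 1.* (i) Let $w$ be a reset of length $k$ and probability $p>0$, with $F_w\equiv z$. Almost surely $w$ occurs before time $0$. So $Y_0$ lies in the countable set of points $F_{w'}(z)$, where $w'$ ranges over all words. Two trajectories driven by the same samples agree once $w$ has occurred, which gives

$$\|P_x^{(n)}-\mu\|_{\rm TV}\le(1-p)^{\lfloor n/k\rfloor}.$$

(ii) Without a reset, $\Lambda_n>0$ always. For every $z$, Proposition 1 gives

$$\mu(\{z\})\le\mathbb P(G_m^c)+K_\gamma e^{-hm\ell}\longrightarrow0.$$

The countable set of states reachable from $x$ is therefore $\mu$-null. It has full mass under every $P_x^{(n)}$ and every $\mu_n(x,\cdot)$. ∎

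*Remark 1.* Even in case (i), total variation mixing takes a time exponential in $1/\gamma$. Indeed, if $x\in B$ and $Y_0,\dots,Y_n\in B$, the trajectory from $x$ stays in $3B$. Then $X_n$ is one of finitely many invertible affine images of $x$. For all but countably many $x$, these images avoid the atoms of $\mu$, so $\|P_x^{(n)}-\mu\|_{\rm TV}\ge1-(n+1)\varepsilon$.

### B. Dimension of the invariant measure

**Theorem 2.** *Let $\gamma$ be small, and let $d_*$ be the least dimension of a face of positive $\mu$-measure. With $h\ge c\gamma$ as in Proposition 1,*

$$\frac h\chi\le\dim\mu\le\min\Big\{d_*,\ \frac{\log|\Omega|}{\chi}\Big\}.$$

*In particular, $\dim\mu=0$ if and only if $\chi=\infty$.*

*Proof.* For the lower bound, assume $\chi<\chi'<\infty$. The events

$$H_k=\bigcap_{m\ge k}\big(G_m\cap\{\Lambda_{m\ell}\ge e^{-\chi'm\ell}\}\big)$$

increase to an event of probability one. By (5), for $m\ge k$ the measure $\mathbb P(H_k,\,Y_0\in\cdot)$ gives mass at most $K_\gamma e^{-hm\ell}$ to every ball of radius $e^{-\chi'm\ell}$. By the mass distribution principle, it vanishes on sets of dimension below $h/\chi'$. Let $k\to\infty$ and then $\chi'\downarrow\chi$.

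If $\mu(\Phi)>0$, stationary play almost surely visits $\Phi$ before time $0$. So $\mu$ is carried by $\bigcup_wF_w(\Phi)$, which has dimension at most $\dim\Phi$.

Finally, let $0<\chi'<\chi$. Let $S_n$ be the union of the sets $F_w(\mathcal X)$ with $|w|=n$ and diameter at most $De^{-\chi'n}$. There are at most $|\Omega|^n$ such sets. Hence $\liminf_nS_n$ has dimension at most $\log|\Omega|/\chi'$, and it contains $Y_0$ almost surely. ∎

### C. Resets in generic games

From now on, each player's action set is an interval, so $\mathcal X$ is a box in $\mathbb R^N$.

**Theorem 3.** *Fix $\mathcal X$, the law of $\omega$, the vectors $\xi_\omega$ and the differences $A_\omega-A$. For Lebesgue-almost every $A$ satisfying Assumption 1:*

*(i) if some sampled game has its equilibrium at a vertex, then $\mathcal R$ contains every small $\gamma$;*

*(ii) otherwise, $\mathcal R$ is countable.*

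The proof starts by determining when a vertex can be played.

**Lemma 3.** *Let $\gamma$ be small. If $V(z,\omega)\in\operatorname{int}\mathrm{NC}(z)$ at a vertex $z$, then a power of $\omega$ is a reset. If no sampled game has a vertex equilibrium, then no set $F_\omega(\mathcal X)$ contains a vertex.*

*Proof.* In the first case, the contraction $F_\omega$ equals $z$ on a neighborhood of $z$ in $\mathcal X$. Its iterates eventually map all of $\mathcal X$ into that neighborhood.

For the second claim, suppose $F_\omega(x)=z$ is a vertex. Then $x+\gamma V(x,\omega)-z\in\mathrm{NC}(z)$. In a box we also have $z-x\in\mathrm{NC}(z)$, and adding gives $V(x,\omega)\in\mathrm{NC}(z)$. Since $\|x-z\|\le C\gamma$, the vector $V(z,\omega)$ is within $C\gamma$ of $\mathrm{NC}(z)$. For small $\gamma$, this contradicts $V(z,\omega)\notin\mathrm{NC}(z)$. ∎

*Proof of Theorem 3.* Vertices are nonzero, so for almost every $A$ no coordinate of $V(z,\omega)$ vanishes at any vertex $z$. Lemma 3 then gives (i).

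In case (ii), Lemma 3 shows that every $Q_{\Phi_t}$ in (1) is a nonzero diagonal matrix with entries in $\{0,1\}$. Fix a word of length $n$ and such a sequence of matrices. The sum of the entries of $J$ is a polynomial $p(A,\gamma)$. The part of $p(A,1)$ of degree $n$ in $A$ is

$$(-1)^n\,\mathbf 1^\top Q_{\Phi_n}A\cdots Q_{\Phi_1}A\,\mathbf 1,$$

which is nonzero at the all-ones matrix. So $p(A,1)\neq0$ for almost every $A$.

There are countably many such polynomials. For almost every $A$, each of them has finitely many roots in $\gamma$. Away from these roots, (2) excludes resets. ∎

### D. Resonant step-sizes

The countable set in Theorem 3(ii) can be dense. Let $N=2$, and consider the following two open conditions on the oracle.

**(R1)** The eigenvalues of $A$ are non-real, and $(A_\omega)_{12}>0>(A_\omega)_{21}$ for all $\omega$.

**(R2)** No sampled game has a vertex equilibrium, but $A_{\omega_*}^{-1}\xi_{\omega_*}\notin\mathcal X$ for some sample $\omega_*$.

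Condition (R1) says that the dynamics rotate. Under (R2), constraints sometimes bind, but never for both players at once.

**Theorem 4.** *Assume (R1) and (R2). There is $\gamma_0>0$ such that:*

*(a) $\mathcal R$ is countable and dense in $(0,\gamma_0)$.*

*(b) For a residual set of $\gamma\in(0,\gamma_0)$, the measure $\mu$ is atomless and $\dim\mu=0$.*

*(c) If the noise is additive, there is a set $\mathcal D\subset(0,\gamma_0)$ with $\operatorname{Leb}((0,s)\setminus\mathcal D)\le Ce^{-1/s}$ for all $s\le\gamma_0$, such that*

$$1-\frac C{\log(1/\gamma)}\le\dim\mu\le1\qquad\text{for all }\gamma\in\mathcal D.$$

The mechanism is geometric. A visit to an edge flattens a small set of states into a segment. The segment rotates while play is in the interior. If it is perpendicular to the next edge it meets, it collapses to a point.

To express this algebraically, consider an itinerary without vertices. At a boundary time, $Q_{\Phi_t}=e_ie_i^\top$ for a coordinate vector $e_i$. Suppose that $r$ of the times $1,\dots,n-1$ are boundary times, and cut $w=w^0\cdots w^r$ at these times. Then

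$$\big(M_{w_n}Q_{\Phi_{n-1}}M_{w_{n-1}}\cdots Q_{\Phi_1}M_{w_1}\big)_{ij}=\prod_{s=0}^r(M_{w^s})_{i_{s+1}i_s}, \tag{6}$$

where $i_0=j$, $i_{r+1}=i$, and $i_1,\dots,i_r$ are the directions of the edges visited.

Call $\gamma$ *resonant* if $M_w$ has a zero entry for some nonempty word $w$. By Lemma 3, (2) and (6), every $\gamma\in\mathcal R$ is resonant. To produce resets, we must show that the dynamics can realize suitable edge-to-edge flights.

Fix a word $u$ of length $k$, independent of $\gamma$, whose letter frequencies are close to the law of $\omega$. We require that the averages $\bar\xi$ and $\bar A$ along $u$ satisfy $\|\bar\xi\|\le\lambda\delta/16$, and that $\bar A$ has non-real eigenvalues. Let $u[t]$ consist of the first $t$ letters of $uuu\cdots$.

Since $F_u(0)=\gamma k\bar\xi+O(\gamma^2)$, all iterates of $0$ under $F_u$ have norm at most $\|F_u(0)\|/(1-\rho^k)\le\delta/8+O(\gamma)$. Each single step moves the state by $O(\gamma)$. So, for small $\gamma$,

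$$\|F_{u[t]}(x)\|\le\rho^t\|x\|+\delta/4\qquad(t\ge0,\ x\in\mathcal X). \tag{7}$$

**Proposition 2.** *For each small $\gamma$, there are words $p,q$ and indices $i,j$ such that a reset exists whenever*

$$\langle e_i,\ M_qM_{u[s]}M_p\,e_j\rangle=0\quad\text{for some }s\ge0. \tag{8}$$

*If $\gamma$ is non-resonant, the same $p,q,i,j$ work for all step-sizes in a neighborhood of $\gamma$.*

*Proof. Step 1: A point that avoids all cell boundaries.* Fix $t$ with $\rho^t\le1/2$. By (7), for small $\gamma$ each word $u[t]\omega$ maps $B$ into $B$ through states in $2B$. These words therefore act on $B$ as invertible affine contractions. Let $\Gamma\subset B$ be their attractor.

For some $x\in B$, the set $\Gamma$ contains all the points $x+\gamma V(x,\omega)$. By the choice of $B$, it is not contained in a line. Every nonempty relatively open subset of $\Gamma$ contains an invertible affine image of $\Gamma$. Hence each line meets $\Gamma$ in a nowhere dense subset.

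The boundaries of the cells of all words lie in countably many lines. By Baire's theorem, some $y\in\Gamma$ avoids them all. This point has two properties:

- The itinerary of each word is constant near $y$.
- For each neighborhood $U$ of $y$, some word maps $B$ into $U$ through states in $2B$.

*Step 2: The flight.* Repeating $\omega_*$ from $y$ eventually brings play to $\partial\mathcal X$. Otherwise the iteration would be affine and would converge to $A_{\omega_*}^{-1}\xi_{\omega_*}\notin\mathcal X$. Let $a$ be the power of $\omega_*$ that first reaches the boundary, and let $e_i$ be the direction of the edge it reaches.

By (7), some word $g$ maps $\mathcal X$ into the interior of $\frac12B$. Choose an open neighborhood $U$ of $y$ on which the itinerary of $ag$ is constant. Write $ag=a'p$, where $a'$ ends at the last boundary time of this itinerary, on an edge of direction $e_j$. Let $b$ map $B$ into $U$ through $2B$, and put $q=ba$.

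Now run the word

$$g\,b\,a'\,p\,u[s]\,q$$

from two arbitrary states. After $gba'$, both trajectories lie on the same edge, so they differ by a multiple of $e_j$. The word $p$ takes them through the interior to $\frac12B$, and $u[s]$ keeps them in $B$ by (7). Under $q$, they stay in the interior until the last step, when they land on a common edge of direction $e_i$. Their final difference is a multiple of $e_ie_i^\top M_qM_{u[s]}M_pe_j$, which vanishes under (8).

*Step 3: Stability.* Let $\gamma$ be non-resonant. Along $ag$, each coordinate of each point *before* projection is an affine function of the initial state in $U$. By (6), this function is non-constant. It therefore never equals an endpoint of the player's interval on $U$. Otherwise it would take interior values nearby, and the itinerary would not be constant.

So the itinerary of $ag$ persists on compact subsets of $U$ under small changes of the step-size. The inclusions $F_g(\mathcal X)\subset\operatorname{int}\frac12B$ and $F_b(B)\subset U$ also persist, as does the fact that $b$ keeps $B$ away from $\partial\mathcal X$. Since (7) holds for all small step-sizes, Step 2 applies with the same words. ∎

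*Proof of Theorem 4.* (a) Each entry of $M_w$ is a polynomial in $\gamma$. Diagonal entries equal $1$ at $\gamma=0$. By (R1), off-diagonal entries have nonzero derivative there. So the resonant step-sizes are countable, and hence so is $\mathcal R$.

For density, note that $(I-M_u)/(k\gamma)$ is a polynomial in $\gamma$ with value $\bar A$ at $0$. For small $\gamma$, the matrix $M_u$ therefore has non-real eigenvalues $\varrho e^{\pm\mathrm i\theta}$, where $\theta$ is analytic in $\gamma$ and $\theta'>0$. Write

$$M_u=\varrho(\cos\theta\,I+\sin\theta\,S),\qquad S^2=-I.$$

Every subinterval of $(0,\gamma_0)$ contains a non-resonant point. It thus contains a nontrivial compact interval on which Proposition 2 holds with fixed $p,q,i,j$. For $s=kn$, the left side of (8) is

$$\varrho^n\big(\langle M_q^\top e_i,M_pe_j\rangle\cos n\theta+\langle M_q^\top e_i,SM_pe_j\rangle\sin n\theta\big).$$

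The two coefficients cannot both vanish, because $M_pe_j$ and $SM_pe_j$ form a basis. So this expression is a positive multiple of $\sin(n\theta+\varphi)$, where $\varphi$ is continuous in $\gamma$ and independent of $n$. For large $n$, it has a zero in the interval. That zero belongs to $\mathcal R$.

(b) Fix an integer $m\ge1$ and a step-size $\gamma_1\in\mathcal R$ with reset $w$. Choose $n$ so that a random word of length $n$ contains $w$ with probability at least $1-2^{-m}$. By continuity, all $\gamma$ near $\gamma_1$ satisfy

$$|\Omega|^n\big(\operatorname{diam}F_w(\mathcal X)\big)^{1/m}\le2^{-m}.$$

For such $\gamma$, let $S_m$ be the union of the sets $F_{w'}(\mathcal X)$ over the words $w'$ of length $n$ that contain $w$. Then $\mu(S_m)\ge1-2^{-m}$, and the diameters of these sets, raised to the power $1/m$, sum to at most $2^{-m}$.

By (a), such a set $S_m$ exists for an open dense set of step-sizes. For $\gamma$ in the intersection over all $m$, the set $\limsup_mS_m$ has full $\mu$-measure and Hausdorff dimension zero. Removing the countable set $\mathcal R$ leaves a residual set, on which $\mu$ is atomless by Theorem 1.

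(c) Write $A=\alpha I-\beta S$, with $\beta>0$ and $S^2=-I$. Now define $\varrho,\theta$ by $\varrho e^{\mathrm i\theta}=1-\gamma\alpha+\mathrm i\gamma\beta$. Then

$$M^m=\varrho^m(\cos m\theta\,I+\sin m\theta\,S). \tag{9}$$

The off-diagonal entries of $S$ are nonzero. Hence $(M^m)_{ij}=c_{ij}\varrho^m\sin(m\theta+\varphi_{ij})$, where $c_{ij}>0$ and $\varphi_{ij}$ depend only on $A$. Define

$$\mathcal D=\big\{\gamma\in(0,\gamma_0):\ |(M^m)_{ij}|\ge(em)^{-1/\gamma}\varrho^m\text{ for all }m\ge1\text{ and all }i,j\big\}. \tag{10}$$

For $\gamma<s\le1/2$, we have $(em)^{-1/\gamma}\le e^{-1/s}m^{-2}$. The set of $\theta\in[0,\pi]$ with $|\sin(m\theta+\varphi)|<\tau$ has measure at most $\pi\tau$, and $\theta'(\gamma)\ge c$. Summing over $m,i,j$ gives $\operatorname{Leb}((0,s)\setminus\mathcal D)\le Ce^{-1/s}$.

A long enough run of $\omega_*$ forces any trajectory to visit $\partial\mathcal X$. So $\mu(\partial\mathcal X)>0$, and Theorem 2 gives $\dim\mu\le1$.

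Let $\gamma\in\mathcal D$ and $n=m\ell$. On $G_m$, the factorization (6) has $r\le\varepsilon n$. By (2), (10) and the concavity of the logarithm,

$$\log\Lambda_n\ge n\log\varrho-\frac{r+1}\gamma\log\frac{en}{r+1}.$$

The function $t\mapsto t\log(en/t)$ increases on $(0,n]$, so

$$\chi\le\log(1/\varrho)+\gamma^{-1}\varepsilon\log(e/\varepsilon).$$

The last term is exponentially small in $1/\gamma$, whereas $\log(1/\varrho)\ge c\gamma$.

On the other hand, (9) gives $\|M^t\|\le C\varrho^t$, so $\ell\le\log(C/\eta)/\log(1/\varrho)$. Therefore

$$h\ge\Big(1-\frac C{\log(1/\gamma)}\Big)\log(1/\varrho).$$

The bound $\dim\mu\ge h/\chi$ of Theorem 2 completes the proof. ∎

*Remark 2.* Two-player potential games behave differently. Suppose that the noise is additive, (R2) holds, and $A$ is symmetric with $A_{12}\neq0$. Diagonalizing $A$ gives $|(M^m)_{ij}|\ge c\gamma\varrho^m$, where $\varrho=\|M\|$. So every small $\gamma$ satisfies the inequalities in (10). There are no resets, and the proof of (c) gives its dimension bounds for *every* small step-size.

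## V. A Worked Example

Consider the min-max game $f(x_1,x_2)=x_1^2-x_2^2+x_1x_2$ simulated in [1]. We take the first player to minimize, and use the square $[-1,1]^2$ on which those runs are initialized. We replace the Gaussian noise by independent signs, so that

$$A=\begin{pmatrix}2&1\\-1&2\end{pmatrix},\qquad\xi_\omega\text{ is uniform on }\{-\sigma,\sigma\}^2.$$

**Corollary 1.** *If $\sigma>3$, then (SPG) converges strongly for every small $\gamma$. If $5/3<\sigma<3$ and $\gamma$ is small, then it converges strongly if and only if*

$$\theta=\arctan\frac\gamma{1-2\gamma}\in\pi\mathbb Q.$$

*In the latter range of $\sigma$, we have $\dim\mu=0$ for a residual set of small step-sizes, while $\dim\mu\to1$ along $\gamma=1/k$ as the integer $k$ tends to infinity.*

*Proof.* The square, the field and the noise are invariant under quarter-turns. At the vertex $(1,1)$, the sampled gradient is $\xi_\omega-(3,1)$. For $\sigma>3$, Lemma 3 gives a reset. For $\sigma<3$, no sampled game has a vertex equilibrium. Moreover, $A^{-1}(\sigma,-\sigma)=(3\sigma/5,-\sigma/5)$ lies outside the square when $\sigma>5/3$. So Theorem 4 applies for $5/3<\sigma<3$.

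Here $M$ is $\varrho$ times the rotation by $\theta$. If $\theta\notin\pi\mathbb Q$, then $\gamma$ is non-resonant and there is no reset.

Suppose $\theta\in\pi\mathbb Q$. In Step 2 of Proposition 2, the only property of $q$ that we used is that it takes $B$ through the interior onto an edge of direction $e_i$. Rotating its letters by a quarter-turn gives a word that does the same for the other direction. We may thus assume $i\ne j$. Condition (8) becomes $\sin\big((|p|+s+|q|)\theta\big)=0$, which holds for a suitable $s$. Theorem 1 now gives the stated criterion.

Finally, let $\gamma=1/k$ with $k\ge4$. The number

$$z=e^{2\mathrm i\theta}=\frac{k-2+\mathrm i}{k-2-\mathrm i}\in\mathbb Q(\mathrm i)$$

has logarithmic height $O(\log k)$. It differs from $\pm1$ and $\pm\mathrm i$, so it is not a root of unity. For algebraic $z$ of this degree and height, the Baker–Wüstholz theorem [15] states that a nonzero form $m\log z-b\log(-1)$, with integers $|b|\le m$, has modulus at least $(em)^{-C\log k}$. Hence

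$$\min\{|\sin m\theta|,|\cos m\theta|\}\ge\tfrac1\pi\operatorname{dist}(2m\theta,\pi\mathbb Z)\ge\tfrac1\pi(em)^{-C\log k}.$$

So $1/k\in\mathcal D$ for all large $k$, and Theorem 4(c) applies. ∎

*Remark 3.* The same game shows that Theorem 1 needs $\gamma$ to be small relative to the noise. Fix $\gamma<1/3$ and put $y=-\gamma/(1-2\gamma)$. Let $\gamma\xi_\omega$ be uniform on $\{\pm(3,y),\pm(4,y)\}$. Then $\mu$ is carried by the two points $\pm(1,y)$. Each step multiplies small displacements from these points along the edge by $1-2\gamma$. So $\mu$ is purely atomic, although no reset exists.

## VI. Concluding Remarks

For the games considered here, exponentially rare projections decide whether (SPG) converges strongly, and they can reduce the dimension of its invariant measure to zero. When the dynamics rotate, the outcome can change within every interval of small step-sizes. The Wasserstein bounds of [1], which vary continuously with $\gamma$, do not detect this.

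Two questions remain open. For $N\ge3$, we do not know whether $\dim\mu$ is close to the upper bound $d_*$ for typical games and most small step-sizes. Our counting argument also needs boundary visits to be rare, so games with an equilibrium on the boundary require a different method.
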